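# A short counting proof of the splitting and similarity bound on probability of overfitting

Claude

*Autonomous unpublished manuscript*

Bounds on the gap between test and train error go back to Vapnik and Chervonenkis [1]. In the combinatorial approach of Vorontsov [2, 3], one attaches to each classifier the objects that must fall into the train sample, and those that must fall into the test sample, whenever that classifier is chosen. Frey and Tolstikhin [4] attached such sets to whole clusters of classifiers with an equal number of errors. The result is their main theorem, the splitting and similarity bound. To evaluate it, they enlarge each cluster to a symmetric set, which they treat by randomized learning and the orbits of its symmetry group [5, 6].

This note proves the main theorem of [4], under its original assumptions, by a single injection: delete the protective objects from an overfitted train sample. The proof follows only the classifier actually chosen and uses no lemmas. We then derive the rest of the computation scheme of [4] without randomization, groups or orbits, and correct two of its formulas.

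The bound belongs to [4], and the passage from deviations to error counts is standard in the approach of [2]. Counting samples by a forced part and a remainder is also familiar from sample compression [7], and comparison with a nearby representative classifier goes back at least to Bax [8]. The note [4] prints no proofs, and I could not consult the longer Russian paper [9]. I therefore cannot certify that the proof of Theorem 1 below is simpler than the one there, which may rest on the same count. The simplification that can be checked against [4] itself is the removal of the symmetry machinery from the final bound.

Fix a set $\mathbb X$ of $L$ objects, a set $A$ of classifiers and a loss $I\colon A\times\mathbb X\to\{0,1\}$. For $U\subset\mathbb X$ put $n(a,U)=\sum_{x\in U}I(a,x)$, and let $[U]^j$ be the family of $j$-element subsets of $U$. Binomial coefficients $C_N^j$ vanish unless $0\leqslant j\leqslant N$. Square brackets around a statement denote its indicator.

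Let $L=\ell+k$ with $\ell,k\geqslant1$. A train sample $X\in[\mathbb X]^\ell$ has the test sample $\bar X=\mathbb X\setminus X$, and the *deviation* of $a$ is $\delta(a,X)=n(a,\bar X)/k-n(a,X)/\ell$. Substituting $n(a,\bar X)=n(a,\mathbb X)-n(a,X)$ gives

$$k\,\delta(a,X)=n(a,\mathbb X)-\frac L\ell\,n(a,X).\tag{1}$$

Write $\mathsf P$ for the average over $X\in[\mathbb X]^\ell$. The *probability of overfitting* of a learning algorithm $\mu\colon[\mathbb X]^\ell\to A$ is $Q_\varepsilon(\mu)=\mathsf P[\delta(\mu X,X)\geqslant\varepsilon]$.

**Hypothesis 1.** *The set $A$ is split into nonempty clusters, $A=A_1\sqcup\dots\sqcup A_t$. Each cluster has a protective set $X_i\subset\mathbb X$ and a disjoint prohibitive set $X_i'\subset\mathbb X$ such that*

$$\mu X\in A_i\ \Rightarrow\ X_i\subset X\ \text{ and }\ X_i'\subset\bar X .$$

*Every $a\in A_i$ is correct throughout $X_i$ and wrong throughout $X_i'$.*

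The *neutral set* $Y_i=\mathbb X\setminus(X_i\cup X_i')$ is regarded as an instance space of its own. It has $L_i=|Y_i|$ objects, train size $\ell_i=\ell-|X_i|$ and test size $k_i=k-|X_i'|$. For real $\eta$ put

$$Q_\eta(A_i)=\frac1{C_{L_i}^{\ell_i}}\sum_{Y\in[Y_i]^{\ell_i}}\Big[\max_{a\in A_i}\delta(a,Y)\geqslant\eta\Big],\tag{2}$$

where $\delta(a,Y)$ is computed inside $Y_i$. A cluster with $\ell_i<0$ or $k_i<0$ is never chosen, and it is omitted from all sums. As in [4], the next statement is meaningful only when $\ell_i,k_i\neq0$. Formula (5) below covers these boundary cases too.

**Theorem 1 (Splitting and similarity bound [4]).** *Assume Hypothesis 1, and let $n(a,\mathbb X)=m_i$ for all $a\in A_i$ and all $i$. Then*

$$Q_\varepsilon(\mu)\leqslant\sum_{i=1}^tP_i\,Q_{\varepsilon_i}(A_i),\tag{3}$$

*where*

$$P_i=\frac{C_{L_i}^{\ell_i}}{C_L^\ell},\qquad \varepsilon_i=\frac{L_i}{\ell_ik_i}\frac{\ell k}{L}\,\varepsilon+\Big(1-\frac{\ell L_i}{L\ell_i}\Big)\frac{m_i}{k_i}-\frac{|X_i'|}{k_i}.$$

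*Proof.* Let $X$ be a train sample with $\delta(\mu X,X)\geqslant\varepsilon$. Put $a=\mu X$, let $A_i$ be its cluster, and put $Y=X\setminus X_i$. By Hypothesis 1, $Y\in[Y_i]^{\ell_i}$ and $n(a,Y_i)=m_i-|X_i'|$. Identity (1) in $\mathbb X$ gives

$$n(a,Y)\leqslant n(a,X)\leqslant s_i,\qquad\text{where } s_i=\frac\ell L(m_i-\varepsilon k).\tag{4}$$

The same identity in $Y_i$ now gives

$$\delta(a,Y)\geqslant\frac1{k_i}\Big(m_i-|X_i'|-\frac{L_i}{\ell_i}\,s_i\Big)=\varepsilon_i .$$

So $Y$ is one of the $C_{L_i}^{\ell_i}Q_{\varepsilon_i}(A_i)$ samples counted in (2). The pair $(i,Y)$ determines $X=X_i\cup Y$. Hence there are at most $\sum_iC_{L_i}^{\ell_i}Q_{\varepsilon_i}(A_i)$ such samples $X$. Divide by $C_L^\ell$. ∎

This completes the proof of the main theorem, and nothing below is needed for it.

The argument explains the formula for $\varepsilon_i$: it is the threshold that leaves the allowed number $s_i$ of train errors unchanged. If we stop at (4), the same injection yields

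$$Q_\varepsilon(\mu)\leqslant\frac1{C_L^\ell}\sum_{i=1}^t\ \sum_{Y\in[Y_i]^{\ell_i}}\Big[\min_{a\in A_i}n(a,Y)\leqslant s_i\Big].\tag{5}$$

By (1), this coincides with (3) whenever (3) is defined, and it remains valid when $\ell_i=0$ or $k_i=0$.

The proof also tolerates weaker assumptions. The clusters may overlap, since any cluster containing $\mu X$ will do. Their members may have unequal numbers of errors, provided $\varepsilon_i$ is replaced by its minimum over the values $m_i=n(a,\mathbb X)$, $a\in A_i$.

To apply the bound, one needs sets that satisfy Hypothesis 1. We recall the construction of [2, 4] and verify it.

**Definition 1.** *A learning algorithm is a pessimistic ERM if it minimizes $n(a,X)$ over $A$ and, among the minimizers, maximizes $n(a,\mathbb X)$.*

Let $X_a$ consist of the objects $x$ such that some $b\in A$ makes exactly the errors of $a$ and one more, at $x$. Let $X_a'$ consist of the errors $x$ of $a$ such that some $b\in A$ is correct at $x$ and errs only where $a$ does.

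**Lemma 2 ([4]).** *For a pessimistic ERM and any partition of $A$ into nonempty clusters, Hypothesis 1 holds with $X_i=\bigcap_{a\in A_i}X_a$ and $X_i'=\bigcap_{a\in A_i}X_a'$.*

*Proof.* Each $a$ is correct on $X_a$ and wrong on $X_a'$. This gives the last condition of the hypothesis, and also disjointness. Now let $\mu X=a$. If some $x\in X_a$ lay outside $X$, the corresponding $b$ would tie with $a$ on $X$ and have more errors on $\mathbb X$. If some $x\in X_a'$ lay in $X$, the corresponding $b$ would have fewer errors on $X$. Both contradict Definition 1. So $X_a\subset X$ and $X_a'\subset\bar X$, and these inclusions pass to the intersections. ∎

Enlarging a cluster can only increase the maximum in (2), so each cluster may be replaced there by a convenient superset. We describe the supersets of [4] on $\mathbb X$, identifying classifiers with their error vectors. In (3) they are used on $Y_i$.

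If all members of a set $B\subset\{0,1\}^L$ have $M$ errors, then (1) gives

$$Q_\varepsilon(B):=\mathsf P\Big[\max_{a\in B}\delta(a,X)\geqslant\varepsilon\Big]=\mathsf P\Big[\min_{a\in B}n(a,X)\leqslant\frac\ell L(M-\varepsilon k)\Big].\tag{6}$$

All minimizers of the train error in $B$ have the same deviation. Thus (6) is the probability of overfitting of empirical risk minimization over $B$ under any tie-breaking rule, deterministic or random. It remains only to compute a minimum.

**Definition 2.** *For a vector $a_0$ with $m$ errors and an integer $r\geqslant0$, the central slice $B_r^m(a_0)$ consists of the vectors with $m$ errors at Hamming distance at most $r$ from $a_0$.*

**Definition 3.** *Let $\mathbb X=U_0\sqcup U_1\sqcup U_2$ with $|U_1|=m$ and $|U_2|=r$, and let $0\leqslant q\leqslant r$. The heap $B_{r,q}^m$ consists of the vectors that are correct on $U_0$, wrong on $U_1$, and have exactly $q$ errors on $U_2$.*

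Let $H_L^{\ell,m}(z)=\sum_{0\leqslant j\leqslant z}C_m^jC_{L-m}^{\ell-j}/C_L^\ell$. This is the fraction of train samples on which a fixed vector with $m$ errors makes at most $z$ errors.

**Theorem 3.** *With $s=\frac\ell L(m-\varepsilon k)$,*

$$Q_\varepsilon(B_r^m(a_0))=H_L^{\ell,m}\big(s+\lfloor r/2\rfloor\big)\,[m\geqslant\varepsilon k]\,[L-m\geqslant\varepsilon\ell].\tag{7}$$

*Proof.* The slice is obtained from $a_0$ by moving at most $\lfloor r/2\rfloor$ errors to objects where $a_0$ is correct. A move lowers the number of train errors by one if it goes from $X$ to $\bar X$, and does not lower it otherwise. There are $n_0=n(a_0,X)$ errors available in $X$ and $k-m+n_0$ vacant objects in $\bar X$. The least number of train errors is therefore

$$n_0-\min\{\lfloor r/2\rfloor,\ n_0,\ k-m+n_0\}=\max\{n_0-\lfloor r/2\rfloor,\ 0,\ m-k\}.$$

By (6), we need each of the last three entries to be at most $s$. These three conditions give the three factors of (7). ∎

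The last factor of (7) is absent from [4, Theorem 5], but equality needs it. For $\ell=k=2$, $m=3$, $r=2$ and $\varepsilon=1$, every vector of the slice has a train error. The probability is then $0$, while the first two factors give $1/2$.

**Theorem 4.** *For the heap of Definition 3,*

$$Q_\varepsilon(B_{r,q}^m)=\sum_{u,v\geqslant0}\frac{C_m^uC_r^vC_{L-m-r}^{\ell-u-v}}{C_L^\ell}\Big[u+\max(0,\,q-r+v)\leqslant\frac\ell L(m+q-\varepsilon k)\Big].\tag{8}$$

*Proof.* The numerator counts the samples with $|X\cap U_1|=u$ and $|X\cap U_2|=v$. On such a sample, the best vector puts as many of its $q$ movable errors as possible on the $r-v$ test objects of $U_2$. It then has $u+\max(0,q-r+v)$ train errors. Apply (6) with $M=m+q$. ∎

In our notation, [4, Theorem 6] prints $q-r-v$ in place of $q-r+v$, evidently a misprint. Both formulas of [4] remain valid as upper bounds.

The final scheme is as follows. For a pessimistic ERM, split $A$ into clusters with an equal number of errors, take the sets of Lemma 2, and bound each term of (3) by (7) or (8) on the neutral set.

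With central slices, the result can be read directly from (5), without the thresholds $\varepsilon_i$ or Theorem 3. Under the assumptions of Theorem 1, choose a vector $c_i$ on $Y_i$ with $m_i-|X_i'|$ errors. Let $r_i$ bound its Hamming distance on $Y_i$ from every $a\in A_i$. Then $n(a,Y)\leqslant s_i$ forces both $s_i\geqslant0$ and $n(c_i,Y)\leqslant s_i+\lfloor r_i/2\rfloor$. Hence

$$Q_\varepsilon(\mu)\leqslant\sum_{i=1}^tP_i\,H_{L_i}^{\ell_i,\,m_i-|X_i'|}\big(s_i+\lfloor r_i/2\rfloor\big)\,[m_i\geqslant\varepsilon k].$$

## References

[1] Vapnik V. N., Chervonenkis A. Y. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 264–280.

[2] Vorontsov K. V. (2010) Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3), 269–285.

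[3] Vorontsov K. V., Ivahnenko A. A. (2011) Tight combinatorial generalization bounds for threshold conjunction rules. *PReMI'11*, Lecture Notes in Computer Science, Springer, 66–73.

[4] Frey A., Tolstikhin I. (2013) Cover-based combinatorial bounds on probability of overfitting. Manuscript dated 4 September 2013.

[5] Frey A. I. (2010) Exact bounds on the probability of overfitting for symmetric families of algorithms and randomized learning methods. *Pattern Recognition and Image Analysis*. Title translated from the citation in [4].

[6] Tolstikhin I. O. (2010) Probability of overfitting for dense and sparse families of algorithms. *Int'l Conf. IIP-8*, MAKS Press, Moscow, 83–86. In Russian.

[7] Floyd S., Warmuth M. (1995) Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21(3), 269–304.

[8] Bax E. (1997) Similar classifiers and VC error bounds. Technical report CalTech-CS-TR-97-14.

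[9] Frey A. I., Tolstikhin I. O. (2013) Combinatorial bounds on probability of overfitting based on clustering and coverage of classifiers. *Machine Learning and Data Analysis*. In Russian; cited from memory.

## Abstract

The splitting and similarity bound of Frey and Tolstikhin applies to clusters of classifiers that have an equal number of errors and admit protective and prohibitive sets. We prove it under these assumptions by one injection, which deletes the protective objects from an overfitted train sample. We also obtain, in corrected form, the exact probabilities of overfitting for the two supersets used to evaluate the bound. Each comes from computing the least number of train errors, with no randomized learning or symmetry groups.
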